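# More Returns Are Enough: Sparse Padding for Reliable Reuse in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Returns let a small calibration error act many times. For orthogonal response dynamics on a finite graph, this is known to prevent learning all paths from noisy short ones when infinitely many return types are task-significant. We ask whether further returns can undo the damage. A *padding* keeps every action of a plan, in order, and inserts closed walks made of the same uncertain actions. Near a task-observable model on a strongly connected graph, we prove that padding restores learning at all horizons exactly when every return type of that model is real and occurs once. In that case an arbitrarily small fraction of extra actions suffices for every plan. The padded plan has nearly the predicted response throughout a neighborhood of the model, and $n$ calibration repeats give risk $O(n^{-1/2})$ regardless of length. Otherwise no amount of padding removes the risk floor. The condition is generic in dimension at least three unless the graph is a single cycle. No action needs to be known exactly or to have an executable inverse. For dense returns in a simple group, reliability extends to every intermediate step. We also show that, for rotation responses, finite-state and pushdown rules cannot achieve this, and that a topological obstruction can force the rule to depend on the data.

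## 1 Introduction

A planner calibrates a world model on short action paths and then uses it on long ones. *Learning to Correct Is Not Enough* (Anonymous, 2026; hereafter LC) determines when this is sound for orthogonal responses on a finite graph. At each precision, the model class may contain only finitely many task-significant types of return action. The requirement is fragile. In dimension three or more it fails on every neighborhood of an observable model, however small.

LC studies two remedies. One can supply exact relations among the actions, at the risk that they are wrong, or restrict the action library and lose candidate plans. A third possibility is suggested by its Proposition E.3. If $a$ is an unknown planar rotation and $s$ a known reflection, then $a^{2k}s^{2k}$ amplifies the unknown angle, while $(as)^{2k}$ cancels it. That cancellation uses an exact relation and spends half of the path on reflections.

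**Can a few extra returns make every plan reliable, when the added actions are as uncertain as the original ones?**

The answer depends on the symmetries of the returns. If a nonzero infinitesimal rotation commutes with all of them, an error in that direction accumulates on every long path. We show that this is the only local obstruction. In its absence, lengthening each plan by a factor $1+\eta$ suffices, for any $\eta>0$. The neighborhood and the risk constant depend on $\eta$, but not on the plan or its length.

The difficulty is to keep this factor bounded. An unbounded horizon requires infinitely many rounds of cancellation, and the usual echo construction multiplies the length in each round. We use the analytic dependence of errors on the unknown model. It forces the errors of many different segments to be signed sums of the errors of a few, up to high accuracy. Replaying those few segments then corrects all of them, at a cost that is summable over rounds.

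## 2 Related work

**Calibration under reuse.** The model, the observations and the notion of return type are those of LC. Its Theorem 4.2 gives the all-path criterion. Its Theorem E.1 expresses consistency under other deployment laws through a modulus of continuity. We determine when a library containing a padding of every plan can be reliable, and we construct one.

**Echoes and composite sequences.** Cancelling an error against its conjugates is the principle of dynamical decoupling (Viola et al., 1999). Concatenation is due to Khodjasteh & Lidar (2005), and random conjugation to Viola & Knill (2005). Arbitrary accuracy is available with structured pulse errors (Brown et al., 2004), stretchable controls (Khodjasteh et al., 2010), or exact auxiliary gates (Sardharwalla et al., 2016). Here every action has its own unknown error, and an arbitrary prescribed sequence occupies almost all of the path.

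**Cancellation without inverses.** Bouland & Giurgică-Tiron (2021) introduced self-correcting words for inverse-free compilation; see Bouland et al. (2026) for recent improvements. The closest result is in *Positive almost laws in every fixed unitary dimension* (2026, Section 4.2). It uses cyclic shifts of one word to approximate inverses uniformly on a fixed neighborhood. Our Lemma B.1 is a quantitative form of that construction. Undoing a plan letter by letter with these inverses has a length multiplier that grows with the horizon. Our contribution is the multiplier $1+\eta$, its exact criterion, and the control of intermediate steps.

## 3 Problem and padding interface

Let $G=(V,E)$ be a finite, strongly connected directed multigraph with root $o$, $v=|V|$ and $E\ne\emptyset$. A model $T\in O(r)^E$, $r\ge2$, composes along paths by $T_{pp'}=T_{p'}T_p$. We write $F_p=T_p^\top$, so that $F_{pp'}=F_pF_{p'}$.

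Fix a unit task vector $c$. The *row* of a root path $p$ is $F_pc$, and a unit fact $e$ has score $(F_pc)^\top e$. The learner guesses the sign of the score. Its regret is the absolute score if the guess is wrong, and zero otherwise. A model is *observable* if its rows span $\mathbb R^r$.

Let $\Psi(T)\in\mathbb R^D$ list the rows of all root paths of length at most $(r+1)v$. Calibration gives $n$ observations of each coordinate with independent $N(0,\sigma^2)$ noise, $\sigma>0$.

A *library* $\mathcal L$ is a set of root paths. For a compact class $\mathcal K$, put
$$\mathcal R_n(\mathcal K,\mathcal L)=\inf_{\text{learners}}\ \sup_{T\in\mathcal K,\ p\in\mathcal L,\ \|e\|=1}\mathbb E_T\,\mathrm{Regret}.$$
The library is *reliable* on $\mathcal K$ if this tends to zero. LC's all-path risk is the case where $\mathcal L$ contains every root path.

A *padding* $\hat p$ of $p$ is obtained by inserting closed walks between its edges or at its ends. A *padding rule* assigns a padding to every root path. We also consider learners that see the calibration data and $p$, choose a padding of length at most $(1+\eta)|p|$, and then receive $e$ and decide for the padded path. Their minimax risk is $\widehat{\mathcal R}^{\,\eta}_n(\mathcal K)$, with $\eta=\infty$ meaning no length limit.

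For a reference model $S$, let $\mathcal K_\rho(S)=\{T:\max_a\|T_a-S_a\|\le\rho\}$. Matrix norms are operator norms. The closure of $\{S_w:w\text{ a return at }o\}$ is a compact group $\mathsf H$. Its irreducible constituents in $\mathbb R^r$ are the *return types* of $S$. A type is *real* if only scalar matrices commute with it.

## 4 Sparse padding and the scope of reliable reuse

### 4.1 The criterion

**Theorem 4.1 (Calibration under padding).** *For an observable model $S$, the following are equivalent.*

*(a) Every return type of $S$ is real and occurs once.*

*(b) For every $\eta>0$ there are $\rho>0$, $C<\infty$ and a padding rule such that, for all root paths $p$ and all $n$,*
$$|\hat p|\le(1+\eta)|p|,\qquad \sup_{T\in\mathcal K_\rho(S)}\|T_{\hat p}-S_p\|\le\eta,\qquad \mathcal R_n(\mathcal K_\rho(S),\widehat{\mathcal L})\le\frac{C\sigma}{\sqrt n},$$
*where $\widehat{\mathcal L}$ is the library of all padded paths.*

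*(c) For some $\rho>0$, some library with infinitely many paths to each vertex is reliable on $\mathcal K_\rho(S)$.*

*If they fail, there is $a_S>0$ with $\widehat{\mathcal R}^{\,\infty}_n(\mathcal K_\rho(S))\ge a_S$ for every $n$ and every $\rho>0$.*

For $r\ge3$, each of these balls has a positive risk floor without padding. Indeed, the trace around a simple cycle takes infinitely many values near $S$, and observability bounds the significance of all nearby types from below (LC, Theorem 4.2 and Appendix B.5).

The commutant of $\mathsf H$ is a sum of matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$, whose sizes are the multiplicities. Hence (a) says exactly that no nonzero skew-symmetric matrix commutes with $\mathsf H$. The planar rotations in LC's matched return graph violate it. Adding a reflection restores it.

The constructive direction holds inside any compact matrix group.

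**Theorem 4.2 (Padding principle).** *Let $\mathsf G\subseteq O(r)$ be a closed subgroup with Lie algebra $\mathfrak g$, and let $S\in\mathsf G^E$. Suppose no nonzero element of $\mathfrak g$ commutes with $\mathsf H$. For every $\eta>0$ there are $\rho>0$, $\Lambda<\infty$ and a padding rule such that*
$$|\hat p|\le(1+\eta)|p|,\qquad \|T_{\hat p}-S_p\|\le\eta,\qquad \|T_{\hat p}-T'_{\hat p}\|\le\Lambda\max_a\|T_a-T'_a\| \tag{1}$$
*for all root paths $p$ and all $T,T'\in\mathcal K_\rho(S)\cap\mathsf G^E$.*

For $\mathsf G=SU(m)$ on one vertex, the hypothesis says that the gates act irreducibly on $\mathbb C^m$. Every sequence of such gates therefore tolerates a fixed amount of static miscalibration in all gates, at any depth, after a fraction $\eta$ of insertions.

**Why the overhead is summable.** Suppose $N=Q^7$ segments have been padded into returns with small errors. We surround each by one of $Q$ *frames*, which are approximate conjugations whose sum nearly annihilates $\mathfrak g$. The errors need not cancel, because different segments have different errors. However, on a slightly smaller complex neighborhood, each error is nearly a signed sum of fewer than $Q$ representative errors. Random frames spread each representative almost evenly, and $2Q^6$ replays make the spread exactly even. This round costs a fraction $2/Q$ of the length. We let $Q$ grow geometrically from round to round. A final short return restores the nominal response of the plan (Appendix B).

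### 4.2 Learning without supplied relations

The reference model need not be given in advance.

**Corollary 4.3.** *Let $\mathcal K$ be any compact class of observable models satisfying (a). For every $\eta>0$,*
$$\widehat{\mathcal R}^{\,\eta}_n(\mathcal K)\le C_{\mathcal K,\eta}\,\sigma/\sqrt n .$$
*The learner selects among finitely many padding rules.*

If $r\ge3$ and $|E|>|V|$, Haar-almost every model qualifies. A vertex gauge that trivializes a spanning tree leaves two independent Haar matrices in $\mathsf H$, so $\mathsf H\supseteq SO(r)$ almost surely. Thus $\mathcal K$ can have measure arbitrarily close to one.

**What the library retains.** Let $h$ be the exponential growth rate of the number of root paths. One padded path comes from at most $\binom{\lfloor(1+\eta)H\rfloor}{H}$ plans of length $H$. The library in (b) therefore has growth rate at least $h-O(\eta\log(1/\eta))$. On one vertex this gives a sharp alternative near an observable model. Either every reliable library is finite, or reliable libraries approach the full growth rate as the neighborhood shrinks.

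### 4.3 Decisions at every step

Theorem 4.2 controls the end of a padded plan. Under a stronger hypothesis, a decision can be requested at any moment of its execution.

**Theorem 4.4 (All prefixes).** *In Theorem 4.2, suppose that $\mathsf H=\mathsf G$ is connected and $\mathfrak g$ is simple. The rule can be chosen so that the Lipschitz bound in (1) holds for every prefix of every padded path. In particular, for $\mathsf H=\mathsf G=SO(r)$ with $r=3$ or $r\ge5$, the library of all these prefixes has risk $O(\sigma/\sqrt n)$ on a neighborhood of $S$.*

A prefix-closed library is the path set of a rooted tree. LC shows that finiteness of types is not sufficient on a continuous base. Theorem 4.4 gives an infinite tree of legal continuations on which a class with a continuum of significant types is learnable.

### 4.4 Why memory and locality matter

**Proposition 4.5 (No finite grammar).** *Let $\mathcal K\subseteq SO(r)^E$ be compact with nonempty interior. No infinite context-free library is reliable on $\mathcal K$. Also, if a padding rule has $|\hat p|=(1+o(1))|p|$, the library of its prefixes is not reliable on $\mathcal K$.*

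On such classes, a finite-state or pushdown transducer cannot perform the padding. The fraction $\eta$ in Theorem 4.4 can be arbitrarily small, but cannot tend to zero with the horizon.

**Proposition 4.6 (No single global rule).** *On one vertex with three actions, there is a compact class in $SO(3)^3$ whose members all have $\mathsf H=SO(3)$, and on which every reliable library is finite.*

Corollary 4.3 applies to this class, so its dependence on the data cannot be removed.

## 5 Discussion and limitations

Unrestricted reuse depends on how many return types the class contains. Reuse with padding depends locally on the symmetries of one model, and it is generically possible.

The results concern static orthogonal responses and plans known in advance. Padding reproduces the reference response $S_p$, and does not recover the true response $T_p$ of the unpadded plan. Inserted actions are charged only by their number. The constants are large, and we give no efficient algorithm. Our radius shrinks with $\eta$. Whether one radius can serve every $\eta>0$ remains open.

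## A Technical sources and scope

We use the following published results.

- The Haar mean of a continuous map from a compact connected Lie group to $\mathbb R^m$ equals its unweighted mean over some finite list of points (Seymour & Zaslavsky, 1984).
- In a compact connected semisimple Lie group, the $k$-tuples generating dense subgroups form an open set (Kuranishi's theorem; see Breuillard & Gelander, 2003).
- A discrete group of Euclidean isometries is virtually abelian (Bieberbach). A connected Lie group with compact semisimple Lie algebra is compact (Weyl).

The first step of Lemma B.2 combines the maximal dissociated set argument (see Tao & Vu, 2006) with the entropy bound for analytic functions (Kolmogorov & Tikhomirov, 1959). We prove the form needed.

Let $\mathsf G_{\mathbb C}\subseteq GL_r(\mathbb C)$ be the complexification of $\mathsf G$, and write $\mathrm{Ad}(W)X=WXW^{-1}$ for $X\in\mathfrak g_{\mathbb C}$. There is $\epsilon_*\in(0,1/2]$ such that, for $W\in\mathsf G_{\mathbb C}$ with $\|W-I\|\le\epsilon\le\epsilon_*$,
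$$\log W\in\mathfrak g_{\mathbb C},\qquad \|\log W\|\le2\epsilon,\qquad \|W-I-\log W\|\le\epsilon^2. \tag{2}$$
If $\sum_i\|Y_i\|\le y\le1$, expanding the product gives
$$\Big\|\prod_i(I+Y_i)-I-\sum_iY_i\Big\|\le y^2,\qquad \Big\|\prod_i(I+Y_i)-I\Big\|\le2y. \tag{3}$$

Fix shortest paths $u_x:o\to x$ and $u'_x:x\to o$. For the model $S$ and any root path $p$ to $x$,
$$F_pF_{u_x}^{-1}=F_{pu'_x}F_{u_xu'_x}^{-1}\in\mathsf H. \tag{4}$$
Below, returns are based at $o$ unless stated otherwise. A *positive word* contains no inverse letters.

## B Proof of the padding principle

### B.1 Frames made of uncertain actions

**Lemma B.1.** *Under the hypothesis of Theorem 4.2, there are $q\ge2$ and an open set $\mathcal N\subseteq\mathsf G_{\mathbb C}^q$ meeting $\mathsf H^q$ with the following properties.*

*(i) There are positive words $W_j$ in $q$ letters, all beginning with the first letter, that tend to $I$ uniformly on $\mathcal N$.*

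*(ii) For each $s\ge1$ there are $Q=q^s$ pairs of positive words $(g_\iota,\bar g_\iota)$, each pair of total length $sq^{s+1}$, whose values on $\mathcal N$ satisfy*
$$\|g_\iota^{\pm1}\|\le\sqrt Q,\qquad \|\bar g_\iota-g_\iota^{-1}\|\le Q^{-34},\qquad \Big\|\sum_\iota\mathrm{Ad}(g_\iota)\Big\|\le Q^{-17}. \tag{5}$$

*Proof.* By hypothesis, the Haar mean of $\mathrm{Ad}$ over $\mathsf H$ vanishes on $\mathfrak g$. Take a Seymour–Zaslavsky list for the identity component of $\mathsf H$ and multiply it by coset representatives. This gives $h_1,\dots,h_q\in\mathsf H$ with $\sum_i\mathrm{Ad}(h_i)=0$. After translating and repeating the list, $h_1=I$ and $q\ge2$. Taking adjoints gives $\sum_i\mathrm{Ad}(h_i^{-1})=0$.

In letters $b_1,\dots,b_q$, put $g_i=b_1\cdots b_{i-1}$ and $W_0=b_1\cdots b_q$. At the tuple $b_i=h_i^{-1}h_{i+1}$, where $h_{q+1}=I$, these words equal $h_i$ and $I$. Set $\theta=q^{-36}/3$. On some open neighborhood $\mathcal N$ of this tuple,
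$$\|g_i^{\pm1}\|\le\sqrt2,\qquad \Big\|\sum_i\mathrm{Ad}(g_i^{\pm1})\Big\|\le\theta,\qquad \|W_0-I\|\le\min\{\epsilon_*,\theta/(6q^2)\}.$$

Suppose $W_j$ begins with $W_0$. Factor it as $W_j=g_it_{ij}$ and define the positive word
$$W_{j+1}=(t_{1j}g_1)(t_{2j}g_2)\cdots(t_{qj}g_q).$$
It begins with $W_j$, because $g_1$ is empty. Its value is $\prod_ig_i^{-1}W_jg_i$. With $\omega_j=\sup_{\mathcal N}\|W_j-I\|$, estimates (2) and (3) give inductively
$$\omega_{j+1}\le2\theta\omega_j+2q\omega_j^2+(2q\omega_j)^2\le3\theta\omega_j .$$
Thus $\omega_j\le q^{-36j}$, which proves (i).

For $\iota=(i_1,\dots,i_s)$ put $g_\iota=g_{i_1}\cdots g_{i_s}$ and $\bar g_\iota=t_{i_s,s}\cdots t_{i_1,s}$. Their total length is $s|W_s|=sq^{s+1}$. The first bound in (5) holds because $q\ge2$. The third follows from $\sum_\iota\mathrm{Ad}(g_\iota)=(\sum_i\mathrm{Ad}(g_i))^s$. Finally, $\|t_{is}-g_i^{-1}\|\le\sqrt2\,\omega_s$ and $\|t_{is}\|\le2$. Telescoping gives $\|\bar g_\iota-g_\iota^{-1}\|\le s2^s\omega_s\le Q^{-34}$. □

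Parametrize models near $S$ by $F_a(z)=S_a^\top\exp z_a$ with $z_a\in\mathfrak g_{\mathbb C}$. A real basis of $\mathfrak g$ identifies $z$ with a point of $\mathbb C^d$. Every $F_p(z)$ is entire, and real $z$ give a chart of $\mathsf G^E$ at $S$.

Return responses are dense in $\mathsf H$. We can therefore substitute returns for $b_1,\dots,b_q$ so that $(F_{b_i}(z))_i\in\mathcal N$ on a polydisc $\|z\|_\infty\le R_*$. The frames $(g_\iota,\bar g_\iota)$ become pairs of returns. We use only two facts about them: their responses satisfy (5) on this polydisc, and $|g_\iota|+|\bar g_\iota|\le C_0^s$ for a constant $C_0$.

### B.2 Correcting many segments with few replays

For $0<R\le R_*/2$, let $\|\cdot\|_s$ be the supremum norm on the polydisc of radius $R(1+1/s)$. Put $\epsilon_s=q^{-17s}$ and $N_s=q^{7s}$. A *framed copy* of a return $w$ at level $s$ is a return $g_\iota w\bar g_\iota$.

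**Lemma B.2.** *There is $s_*$, independent of $R$, such that the following holds for $s\ge s_*$. Let $w_1,\dots,w_{N_s}$ be returns with $\|F_{w_i}-I\|_s\le\epsilon_s$. There is a concatenation $w$ of at most $(1+2q^{-s})N_s$ framed copies of them, beginning with copies of $w_1,\dots,w_{N_s}$ in order, such that $\|F_w-I\|_{s+1}\le\epsilon_{s+1}$.*

*Proof.* Write $Q=q^s$, $N=Q^7$, $\epsilon=Q^{-17}$ and $X_i=\log F_{w_i}$. For large $s$, (2) gives $\|X_i\|_s\le2\epsilon\le1$.

*Step 1: few representatives.* Call $B\subseteq\{1,\dots,N\}$ *separated* if every nontrivial $\{0,\pm1\}$-combination of $(X_\beta)_{\beta\in B}$ has $\|\cdot\|_{s+1}$-norm greater than $\epsilon^2$. We claim that $|B|<Q$ when $s$ is large.

Otherwise, $Q$ members of $B$ have $2^Q$ subset sums that are pairwise more than $\epsilon^2$ apart in $\|\cdot\|_{s+1}$. Each has $\|\cdot\|_s$-norm at most $Q$. Rescale the larger polydisc to radius one. By Cauchy's estimate, all Taylor coefficients of these sums have norm at most $Q$. The smaller polydisc now has radius $1-(s+1)^{-2}$. On it, the monomials with some exponent at least $(s+1)^4$ contribute at most
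$$Qd\,(s+1)^{2d}e^{-(s+1)^2}\le\epsilon^2/4 .$$
Round each of the other $(s+1)^{4d}$ coefficients to accuracy $\epsilon^2/(4(s+1)^{4d})$. This takes $O(s^{4d+1})$ bits in total, with a constant depending only on $q,d,r$. Two sums with the same rounding are within $\epsilon^2$ of each other. Hence $q^s=O(s^{4d+1})$, which is false for large $s$.

Take a maximal separated set $B$. Adding any other index creates a combination of norm at most $\epsilon^2$, which must involve that index. So for every $i$ there are $m_{i\beta}\in\{0,\pm1\}$ with
$$\Big\|X_i-\sum_{\beta\in B}m_{i\beta}X_\beta\Big\|_{s+1}\le\epsilon^2 . \tag{6}$$

*Step 2: equalizing the counts.* Give each $w_i$ an independent uniform frame $\iota_i$, and let
$$k_{\beta\iota}=\sum_{i:\ \iota_i=\iota}m_{i\beta}.$$
The mean of $k_{\beta\iota}$ does not depend on $\iota$, and its variance is at most $N/Q$. The variances sum to at most $NQ=Q^8$. Fix an outcome in which every $k_{\beta\iota}$ is within $Q^4$ of its mean.

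Let $M_\beta=\max_\iota k_{\beta\iota}$, so $|M_\beta|\le N$. After the $N$ framed copies, append $M_\beta-k_{\beta\iota}$ copies of $g_\iota w_\beta\bar g_\iota$ for each $\beta$ and $\iota$. These numbers are integers in $[0,2Q^4]$, so at most $2Q^6=2N/Q$ copies are appended. Call the result $w$.

*Step 3: the remaining error.* All norms are now $\|\cdot\|_{s+1}$. By (2) and (5),
$$F_{g_\iota w_i\bar g_\iota}=I+\mathrm{Ad}(F_{g_\iota})X_i+Z,\qquad \|Z\|\le Q\epsilon^2+2\sqrt Q\,\epsilon^2\le2Q\epsilon^2 .$$
There are at most $2N$ such factors, each within $3Q\epsilon$ of $I$. So (3) applies with
$$y=6Q^8\epsilon=6Q^{-9}. \tag{7}$$
By (6) and the choice of replays, the linear terms sum to
$$\sum_{\beta\in B}M_\beta\Big(\sum_\iota\mathrm{Ad}(F_{g_\iota})\Big)X_\beta$$
up to an error of norm at most $NQ\epsilon^2$. By (5), the displayed sum has norm at most $2NQ\epsilon^2$. The terms $Z$ contribute at most $4NQ\epsilon^2$. Therefore
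$$\|F_w-I\|_{s+1}\le7Q^8\epsilon^2+36Q^{16}\epsilon^2\le43Q^{-18}.$$
This is at most $\epsilon_{s+1}$ once $Q\ge43q^{17}$. □

### B.3 Assembling the padded plan

Say that a return *carries* a path $p$ if it contains a padding of $p$ as a contiguous subpath. Suppose several returns carry consecutive segments of $p$. Then their concatenation carries $p$, even with other returns placed between and around them.

Choose constants in the following order.

1. Take $s_0\ge s_*$ with $\exp(8q^{-s_0})\le1+\eta$ and $5q^{-10s_0}\le\eta/2$.
2. Take $\lambda$ such that every element of $\mathsf H$ is within $\epsilon_{s_0}/2$ of $F_k(0)$ for a return $k$ of length at most $\lambda$.
3. Define $\ell_{s+1}=N_s\ell_s$. Take the integer $\ell_{s_0}\ge q^{s_0}(\lambda+2v)$ so large that $\ell_s\ge(qC_0)^s$ for all $s\ge s_0$. This is possible because $\ell_s/\ell_{s_0}$ grows superexponentially.

Each path $p:x\to y$ of length $\ell_{s_0}$ is carried by a return $w=u_x\,p\,u'_y\,k$ with $|k|\le\lambda$ and $\|F_w(0)-I\|\le\epsilon_{s_0}/2$. There are finitely many such paths. Fix $R$ so small that all their carriers satisfy $\|F_w-I\|_{s_0}\le\epsilon_{s_0}$.

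By induction with Lemma B.2, every path of length $\ell_s$ has a *level-$s$ carrier* $w$ with $\|F_w-I\|_s\le\epsilon_s$. Let $\mu_s\ell_s$ be the greatest length of these carriers. Then $1\le\mu_{s_0}\le1+q^{-s_0}$ and
$$\mu_{s+1}\le(1+2q^{-s})(\mu_s+C_0^s/\ell_s)\le e^{3q^{-s}}\mu_s .$$
Hence $\mu_s\le\exp(7q^{-s_0})$ for all $s$.

Now let $p$ be a root path. If $|p|<\ell_{s_0}$, put $\hat p=p$. Otherwise, expand $|p|$ in the mixed radix $(\ell_s)$. This writes $p=p^-p^+$, where $|p^+|<\ell_{s_0}$ and $p^-$ consists of fewer than $N_s$ segments of each length $\ell_s$. Let $w$ be the concatenation of their carriers. Since $\sum_{s\ge s_0}N_s\epsilon_s\le2q^{-10s_0}$, estimate (3) gives
$$\|F_w(z)-I\|\le4q^{-10s_0}\qquad(\|z\|_\infty\le R). \tag{8}$$

Let $x$ be the endpoint of $p^-$. By (4), some return $k$ with $|k|\le\lambda$ has $\|F_{ku_x}(0)-F_{p^-}(0)\|\le\epsilon_{s_0}/2$. Define
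$$\hat p=w\,k\,u_x\,p^+ .$$
This is a padding of $p$. It satisfies $|\hat p|\le\exp(8q^{-s_0})|p|\le(1+\eta)|p|$ and $\|F_{\hat p}(0)-F_p(0)\|\le\eta/2$.

Only finitely many tails $ku_xp^+$ and unpadded short paths occur. By (8), the functions $F_{\hat p}$ are therefore uniformly bounded on the polydisc of radius $R$. Cauchy's estimate makes them uniformly Lipschitz on the polydisc of radius $R/2$. Restricting to real $z$ gives the last bound in (1) near $S$. Decreasing $\rho$ until $\Lambda\rho\le\eta/2$ gives the middle bound. This proves Theorem 4.2. □

## C The statistical equivalence

### C.1 The original bank suffices

Calibration need not identify the edge matrices, so we first remove a gauge, as in LC, Appendix B.5.

**Lemma C.1.** *Let $\mathcal K$ be a compact class of observable models. There is $C_1$ with the following property. If $T,\widetilde T\in\mathcal K$ and $\delta=\|\Psi(T)-\Psi(\widetilde T)\|$, then some $T'\in\mathcal K_{C_1\delta}(\widetilde T)$ has all its rows within $\delta$ of those of $T$.*

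*Proof.* Put $J_x=\widetilde F_{u_x}^{-1}F_{u_x}$, and $F'_a=J_xF_aJ_y^{-1}$ for $a:x\to y$. If $t$ starts at $x$ and $|t|\le rv$, then $u_xt$ is in the bank, so
$$\|\widetilde F_tc-J_xF_tc\|\le\delta. \tag{9}$$
For $t$ starting at $y$ with $|t|\le rv-1$, apply (9) to $t$ and to $at$. This gives $\|(F'_a-\widetilde F_a)\widetilde F_tc\|\le2\delta$.

These vectors $\widetilde F_tc$ span $\mathbb R^r$. Indeed, their spans stabilize by length $rv-1$ (LC, Eq. (16)), and strong connectivity transfers observability to every vertex. Compactness bounds their least singular value below, so $\|F'_a-\widetilde F_a\|\le C_1\delta$.

Finally, $F'_p=F_pJ_y^{-1}$ for a root path to $y$. The empty path in (9) gives $\|J_yc-c\|\le\delta$, so $\|F'_pc-F_pc\|\le\delta$. □

Let $\widetilde T\in\mathcal K$ be a measurable least-squares fit to the averaged data. Then $\mathbb E\delta\le2\sigma\sqrt{D/n}$. Suppose the paths in use have $\Lambda$-Lipschitz responses on $\mathcal K_\rho(\widetilde T)$. If $C_1\delta\le\rho$, their fitted rows have error at most $(1+C_1\Lambda)\delta$. Otherwise the error is at most $2\le2C_1\delta/\rho$. Deciding by the fitted score has regret at most the row error, so the risk is $O(\sigma/\sqrt n)$.

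For (a)⇒(b), apply Theorem 4.2 with $\mathsf G=O(r)$. Choose $\rho$ so that (1) and observability hold on $\mathcal K_{2\rho}(S)$, and take $\mathcal K=\mathcal K_\rho(S)$. The implication (b)⇒(c) is immediate.

For Corollary 4.3, cover $\mathcal K$ by finitely many balls $\mathcal K_{\rho_i}(S_i)$, each with a rule satisfying (1) on $\mathcal K_{2\rho_i}(S_i)$. Use the rule of the first ball containing $\widetilde T$. The argument above applies with the least $\rho_i$ and the greatest Lipschitz constant. □

### C.2 A continuous symmetry defeats every padding

Suppose (a) fails. Let $\Omega\ne0$ be skew-symmetric and commute with $\mathsf H$. Write $F$ for the responses of $S$, and set $\Omega_x=F_{u_x}^{-1}\Omega F_{u_x}$. By (4), $\Omega F_p=F_p\Omega_x$ for every root path to $x$. It follows that $\Omega_xF_a=F_a\Omega_y$ on each edge $a:x\to y$.

Define models $T^t$ by $F^t_a=F_ae^{t\Omega_y}$. For every root path $p$ to $y$,
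$$F^t_p=F_p\,e^{t|p|\Omega_y}. \tag{10}$$
By observability, $\Omega F_pc\ne0$ for some $p$. Fix its endpoint $y$, so that $\Omega_yc\ne0$. Let $\gamma>0$ be the squared distance from $c$ to $\ker\Omega_y$.

Consider any procedure that uses the data to select a path $\hat p$ to $y$ of length at least $H$, and then decides on a uniform random unit fact. Given the data and its internal randomness, let $L_t\in[0,1]$ be its fact-averaged regret under $T^t$.

For any decision rule and unit rows $u,u'$, the two fact-averaged regrets sum to at least $\kappa_r\|u-u'\|^2/8$. Here $\kappa_r>0$ is the mean absolute coordinate on the sphere (LC, Eq. (55)). By (10),
$$L_0+L_t\ge\frac{\kappa_r}{8}\,\|c-e^{t|\hat p|\Omega_y}c\|^2 .$$

Fix $n$, $\rho$ and $\beta>0$. Choose $\tau>0$ so that, for $0\le t\le\tau$, the model $T^t$ lies in $\mathcal K_\rho(S)$ and its data law is within total variation $\beta$ of that of $S$. Twice the worst risk is then at least
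$$\frac{\kappa_r}{8}\,\mathbb E_S\,\frac1\tau\int_0^\tau\|c-e^{t|\hat p|\Omega_y}c\|^2\,dt-\beta .$$
Decompose $c$ along the kernel and the rotation planes of $\Omega_y$. As $H\to\infty$, the average over $t$ tends to $2\gamma$, uniformly in $|\hat p|\ge H$. Letting $H\to\infty$ and then $\beta\to0$ gives the floor $a_S=\kappa_r\gamma/8$.

This covers arbitrary paddings of long plans ending at $y$. It also covers the long paths to $y$ in any library as in (c). Theorem 4.1 follows. □

## D Control of every prefix

Inside a carrier, frames from many levels can be open at once, and their product may be large at complex parameters. We rebuild the frames from chunks that expand less and less. Throughout this appendix, $\mathsf H=\mathsf G$ is connected and $\mathfrak g$ is simple.

Call $A\in\mathsf G^k$ *dense* if it generates a dense subgroup. Its positive words are then dense too. Write $e^\xi A=(e^{\xi_i}A_i)_i$, and define linear maps $\Delta_w$ and $\partial_A$ by
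$$w(e^\xi A)=\big(I+\Delta_w\xi+O(\|\xi\|^2)\big)w(A),\qquad \partial_Ax=(x-\mathrm{Ad}(A_i)x)_i .$$
Then $\Delta_{ww'}=\Delta_w+\mathrm{Ad}(w(A))\Delta_{w'}$ and $\Delta_w\partial_Ax=x-\mathrm{Ad}(w(A))x$.

**Lemma D.1.** *Let $A$ be dense, and let $\mathcal V$ be a complement of $\partial_A\mathfrak g$ in $\mathfrak g^k$. The pairs $(\Delta_w|_{\mathcal V},w(A))$, for positive words $w$, are dense in $\mathcal W\rtimes\mathsf G$, where $\mathcal W=\mathrm{Hom}(\mathcal V,\mathfrak g)$.*

*Proof.* Their closure $J$ is a semigroup. Given $w$, substitute positive words for the letters of Lemma B.1, so that their values at $A$ lie in $\mathcal N$ and the first begins with $w$. The resulting $W_j$ begin with $w$ and tend to $I$ uniformly on a complex neighborhood of $A$. Their derivatives tend to zero by Cauchy's estimate. So the pair of $w$ has an inverse in $J$, and $J$ is a closed subgroup.

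Let $U$ be the identity component of $J\cap\mathcal W$. It is a subspace, and it is $\mathsf G$-invariant by density. The Lie algebra of $J'=J/U$ projects injectively onto an ideal of $\mathfrak g$. If this ideal were zero, $J'$ would be a discrete group of isometries of $(\mathcal W/U)\oplus\mathbb R^r$. It would be virtually abelian, although its image in $\mathsf G$ is dense. This is impossible, so the ideal is $\mathfrak g$.

By Weyl's theorem, the identity component of $J'$ is compact, and it maps onto $\mathsf G$. It therefore fixes a point of $\mathcal W/U$ under the affine action. This point is unique, because $\mathsf G$ fixes no nonzero vector there. Hence all of $J'$ fixes it. Lift it to $X\in\mathcal W$. For each letter $i$, the map
$$\xi\mapsto\xi_i+\mathrm{Ad}(A_i)X\xi-X\xi$$
belongs to $U$.

Since $\mathfrak g$ is absolutely irreducible, $U$ consists of all maps vanishing on some subspace $\mathcal V_0\subseteq\mathcal V$. Every $\xi\in\mathcal V_0$ then equals $\partial_A(X\xi)$, which forces $\mathcal V_0=0$. Thus $U=\mathcal W$ and $J=\mathcal W\rtimes\mathsf G$. □

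**Lemma D.2.** *Let $A$ be dense, with an open neighborhood $\mathcal N'\subseteq\mathsf G_{\mathbb C}^k$. There are $M<\infty$ and $k$-tuples of positive words $\Phi^{(j)}$ with the following properties. The tuple $\Phi^{(0)}$ lists the letters, and each entry of $\Phi^{(j+1)}$ is a product of at most $M$ entries of $\Phi^{(j)}$. For every $B\in\mathsf G_{\mathbb C}^k$ near $A$, there is a matrix $P$ with $\|P^{\pm1}\|\le2$ and*
$$\Phi^{(j)}(B)\in\mathcal N',\qquad \|P^{-1}\Phi_i^{(j)}(B)P\|\le1+2^{-j}\qquad\text{for all }i,j .$$

*Proof.* Choose a compact neighborhood $\mathcal C$ of $A$ in $\mathsf G^k$ that lies in $\mathcal N'$ and consists of dense tuples. For $A'\in\mathcal C$, choose $\mathcal V$ as above and a linear map $x:\mathfrak g^k\to\mathfrak g$ with $\xi-\partial_{A'}x(\xi)\in\mathcal V$. Lemma D.1 at $A'$ gives a tuple $\Phi$ of positive words with
$$\Phi(A')\in\operatorname{int}\mathcal C,\qquad \|\Delta_\Phi-\partial_{\Phi(A')}\circ x\|<1/4,$$
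where the norm is taken after complexification. Both conditions persist near $A'$, so finitely many pairs $(\Phi,x)$ serve all of $\mathcal C$. Let $M$ bound their word lengths.

By Taylor's theorem, uniformly over $A'\in\mathcal C$ and small complex $\xi$,
$$\Phi(e^\xi A')=e^{x(\xi)}\big(e^{\xi'}\Phi(A')\big)e^{-x(\xi)},\qquad \|\xi'\|\le\|\xi\|/2 .$$
Start from $A^{(0)}=A$. At step $j$, take a pair serving $A^{(j)}$, and put $A^{(j+1)}=\Phi(A^{(j)})$ and $\Phi^{(j+1)}=\Phi\circ\Phi^{(j)}$. Words commute with simultaneous conjugation. For $B=e^{\xi_0}A$ we therefore get
$$\Phi^{(j)}(B)=P_j\big(e^{\xi_j}A^{(j)}\big)P_j^{-1},\qquad \|\xi_j\|\le2^{-j}\|\xi_0\|,$$
with $P_0=I$ and $\|P_{j+1}-P_j\|=O(2^{-j}\|\xi_0\|)$. Take $P=\lim P_j$. Since $A^{(j)}\in\mathcal C$ has orthogonal entries, all conclusions hold when $\|\xi_0\|$ is small. □

*Proof of Theorem 4.4.* Extend the returns $b_1,\dots,b_q$ of Appendix B.1 to returns $b_1,\dots,b_k$ whose responses $A=(F_{b_i}(0))_i$ are dense. Finitely many suffice by LC, Eq. (20). Apply Lemma D.2 with $\mathcal N'=\mathcal N\times\mathsf G_{\mathbb C}^{k-q}$, and decrease $R_*$ accordingly. Call the returns $\Phi^{(j)}_i(b_1,\dots,b_k)$ *$j$-chunks*.

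Build the level-$s$ frames from the first $q$ of the $j(s)$-chunks, where $j(s)=\lceil\log_2(sq^{2s+1})\rceil$. They still satisfy (5). Their lengths are at most $C_0^s$ for a new $C_0$, because $j(s)=O(s)$. So Appendices B.2 and B.3 apply unchanged.

Fix $z$ with $\|z\|_\infty\le R$. With the corresponding $P$, use the submultiplicative norm $\|W\|_P=\|P^{-1}WP\|$. It is within a factor four of $\|W\|$.

A prefix of a chunk is a product of at most $M$ chunks from each lower level and a prefix of some $b_i$. Since $\sum_j2^{-j}<\infty$, its norm is bounded independently of $j$ and $z$. A level-$s$ frame word contains at most $sq^{s+1}$ chunks, each of norm at most $1+2^{-j(s)}$. Its norm is thus at most $\exp(q^{-s})$, and all its prefixes have norm at most a constant $C_2$.

Let $K_s\ge C_2$ bound the norms of all prefixes of level-$s$ carriers. We can take $K_{s_0}$ independent of $z$. A prefix of a level-$(s+1)$ carrier consists of:

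- complete framed copies, whose product has norm at most $1+48q^{-9s}$ by (3) and (7);
- at most one further complete $g_\iota$, of norm at most $\exp(q^{-s})$;
- at most one further complete level-$s$ carrier, of norm at most $1+4\epsilon_s$;
- one prefix of a frame word or of a level-$s$ carrier.

We may therefore take $K_{s+1}=\exp(2q^{-s})K_s$, and this sequence is bounded.

A prefix of $\hat p$ is a product of complete carriers, which obeys (8), followed by a prefix of one carrier or of the tail. All these responses are uniformly bounded on the polydisc. Cauchy's estimate gives the Lipschitz bound. The risk bound follows from Appendix C.1, since $\mathsf H=SO(r)$ implies observability. □

## E The two boundaries

If a library is reliable on a compact class, its row maps $T\mapsto F_pc$ are equicontinuous. Otherwise, arbitrarily close models have rows at least $\epsilon$ apart on some library path. The normalized difference of those rows is a fact with opposite scores of magnitude at least $\epsilon/2$. For any $n$, choose the models so close that their data laws are within total variation $1/4$. The risk is then at least $3\epsilon/16$. This is the two-point argument of LC, Appendix B.1.

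*Proof of Proposition 4.5.* By the pumping lemma, an infinite context-free library contains paths $p_j=u\,a^j\,u'\,b^j\,u''$ for all $j\ge0$, where $a,b$ are words with $|ab|\ge1$. It suffices to show that the functions $f_j(T)=c^\top F_{p_j}c$ are not equicontinuous. Suppose they are.

Diagonalizing $F_a$ and $F_b$ gives $f_j(T)=\sum_\zeta\alpha_\zeta(T)\zeta^j$, where at most $r^2$ unimodular frequencies $\zeta$ have nonzero coefficient. Choose an interior point $T$ of $\mathcal K$ with the greatest number of frequencies.

Each $\alpha_\zeta$ is the Cesàro limit of $\zeta^{-j}f_j$, so equicontinuity makes it continuous. Every frequency of $T$ thus persists nearby, and by maximality no others appear. Hence $(f_j)$ satisfies one fixed nonzero linear recurrence on an open set. By analyticity, it satisfies this recurrence on all of the connected manifold $SO(r)^E$.

Now let every edge rotate a fixed plane containing $c$ by the angle $\vartheta$. Then $f_j=\cos(|p_j|\vartheta)$, whose frequencies $e^{\pm i|ab|\vartheta}$ take infinitely many values as $\vartheta$ varies. This contradicts the fixed recurrence.

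For the second statement, fix a nonempty return $a$. Paddings of $a^m$ with $o(m)$ inserted edges contain arbitrarily long uninterrupted powers of $a$. So for every $j$, the prefix library contains both $u$ and $ua^j$ for some $u$. The inner product of their rows is $c^\top F_a^jc$. Reliability would make these functions equicontinuous, which the first part excludes. □

*Proof of Proposition 4.6.* Let $A_1=I$, and let $A_2,A_3$ generate a dense subgroup of $SO(3)$. Take the class $F_a=A_ag$, indexed by $g\in SO(3)$. Every return group contains $A_2$ and $A_3$, so it equals $SO(3)$.

Pull the row of $p$ back along the double cover $S^3\to SO(3)$ to obtain a map $S^3\to S^2$. Moving each $A_a$ to $I$ deforms this map to the quaternion power $x\mapsto x^{|p|}$, followed by the Hopf map. Its class is therefore $|p|$ times a generator of $\pi_3(S^2)\cong\mathbb Z$.

Two maps into a sphere that are nowhere antipodal are homotopic. So the rows of any two paths of different lengths are at uniform distance two. An infinite library contains paths of infinitely many lengths. By the Arzelà–Ascoli theorem its rows are not equicontinuous, and it is not reliable. □
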